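\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Tn}{\mathbb T^n}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{A short proof of local exponential stability\\ for mean-field Langevin descent--ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seo, Shin, Monmarch\'e and Choi proved that, for every $C^2$ payoff on the torus, mean-field Langevin descent--ascent converges exponentially fast from any initial datum that is Wasserstein-close to the mixed Nash equilibrium. We give a short proof of this theorem. A single Neumann series for the heat semigroup bounds the $C^{1,\alpha}$ distance to equilibrium at time one linearly by the initial Wasserstein distance. From that time on, the $H^{-1}$ energy computation of Wang and Chizat gives a scalar logistic inequality. The proof uses no displacement convexity, no regularity of transport maps, and no parabolic estimate beyond derivative bounds for the Gaussian. The rate obtained is the spectral gap itself, and it holds in $C^{1,\alpha}$ as well as in $W_2$. We also deduce the accompanying theorem on the particle system.
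\end{abstract}

\section{Introduction}\label{sec-intro}

A zero-sum game with a nonconvex--nonconcave payoff, such as those met in adversarial training, may have no equilibrium in pure strategies. One remedy, studied in \cite{DE20}, is to let the players choose probability measures and to add an entropic penalty. The equilibrium then exists and is unique, and one asks whether gradient play finds it.

Take $\cX=\cY=\Tn=\R^n/\mathbb Z^n$ and $f\in C^2(\cX\times\cY)$. The regularized payoff is
\[
F(\mu,\nu)=\iint f\,d\mu\,d\nu+\int\mu\log\mu-\int\nu\log\nu,
\]
where a measure and its density are denoted by the same letter. Wasserstein descent in $\mu$ and ascent in $\nu$ give the \emph{mean-field Langevin descent--ascent} (MFL-DA) system
\begin{equation}\label{eq-main}
\begin{aligned}
\partial_t\mu_t&=\Delta\mu_t+\nabla\cdot\Bigl(\mu_t\int\nabla_xf(x,y)\,d\nu_t(y)\Bigr),\\
\partial_t\nu_t&=\Delta\nu_t-\nabla\cdot\Bigl(\nu_t\int\nabla_yf(x,y)\,d\mu_t(x)\Bigr).
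\end{aligned}
\end{equation}
A \emph{solution} is a narrowly continuous curve $\rho_t=(\mu_t,\nu_t)$ of pairs of probability measures that satisfies \eqref{eq-main} in distributions. There is exactly one for each initial pair (Appendix~\ref{app-wp}).

The \emph{mixed Nash equilibrium} $\rho^*=(\mu^*,\nu^*)$ is the unique saddle point of $F$ \cite[Theorem~4]{DE20}. Each of its components is a best response to the other, so the Gibbs variational principle gives
\begin{equation}\label{eq-gibbs}
\mu^*(x)\propto e^{-\int f(x,y)\,d\nu^*(y)},\qquad
\nu^*(y)\propto e^{+\int f(x,y)\,d\mu^*(x)}.
\end{equation}
Let $\lambda_*$ be the largest constant for which the Poincar\'e inequality $\lambda_*\Var_\gamma\psi\le\int|\nabla\psi|^2d\gamma$ holds for both $\gamma=\mu^*$ and $\gamma=\nu^*$. The Holley--Stroock comparison with Lebesgue measure reads
\[
\Var_\gamma\psi\le(\max\gamma)\Var_{dx}\psi\le\frac{\max\gamma}{4\pi^2\min\gamma}\int|\nabla\psi|^2d\gamma,
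\]
so that $\lambda_*\ge4\pi^2e^{-\osc f}>0$, where $\osc f=\max f-\min f$. For $\rho=(\mu,\nu)$, put
\[
r(\rho)=W_2(\mu,\mu^*)+W_2(\nu,\nu^*).
\]
Since $\Tn$ has diameter $\sqrt n/2$, we always have $r(\rho)\le\sqrt n$.

\begin{theorem}[Local exponential stability]\label{thm-main}
For every $f\in C^2$ there are $\delta>0$ and $C_0<\infty$ such that each solution of \eqref{eq-main} with $r(\rho_0)<\delta$ satisfies
\begin{equation}\label{eq-W2decay}
r(\rho_t)\le C_0\,e^{-\lambda_*t}\,r(\rho_0),\qquad t\ge0.
\end{equation}
For every $\alpha\in(0,1)$ there is also $C_\alpha=C_\alpha(f)<\infty$ such that these solutions satisfy
\begin{equation}\label{eq-Cdecay}
\|\mu_t-\mu^*\|_{C^{1,\alpha}}+\|\nu_t-\nu^*\|_{C^{1,\alpha}}\le C_\alpha\,e^{-\lambda_*t}\,r(\rho_0),\qquad t\ge1.
\end{equation}
\end{theorem}

This contains Theorem~1 of Seo, Shin, Monmarch\'e and Choi \cite{SSMC26}, which answered the local part of a question of Wang and Chizat \cite{WC24}. The constant $\lambda_*$ is the $\lambda_{gap}$ of \cite[Appendix~B.3]{SSMC26}. That paper obtains \eqref{eq-W2decay} for each rate $\lambda<\lambda_*$, and $C^{1,\alpha}$ convergence without a stated rate. The case $f=0$ shows that $\lambda_*$ cannot be increased in general. The smallness assumption cannot be dropped either, because oscillating solutions exist; see \cite{MPV26} and \cite[Appendix~B.5]{SSMC26}.

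\medskip
To simulate \eqref{eq-main}, one runs $N$ particles for each player:
\begin{equation}\label{eq-particle}
\begin{aligned}
dX^i_t&=-\int\nabla_xf(X^i_t,y)\,d\nu^N_t(y)\,dt+\sqrt2\,dB^i_t,&\qquad \mu^N_t&=\frac1N\sum_{i=1}^N\delta_{X^i_t},\\
dY^i_t&=+\int\nabla_yf(x,Y^i_t)\,d\mu^N_t(x)\,dt+\sqrt2\,d\tilde B^i_t,&\qquad \nu^N_t&=\frac1N\sum_{i=1}^N\delta_{Y^i_t}.
\end{aligned}
\end{equation}
The Brownian motions are independent of one another and of the initial positions. Write $\rho^N_t=(\mu^N_t,\nu^N_t)$. Set $\eta=1/4$ if $n\le3$ and $\eta=1/n$ if $n>4$; if $n=4$, fix any $\eta\in(0,1/4)$.

\begin{theorem}[Stability of the particle system]\label{thm-particle}
Let $\delta$ be as in Theorem~\ref{thm-main} and let $0<\lambda<\lambda_*$. There are $\theta>0$ and $C<\infty$ such that, for every $N\ge1$, every law of the initial positions, and every $0\le t\le e^{\theta N}$,
\[
\E\,r(\rho^N_t)\le Ce^{-\lambda t}\,\E\,r(\rho^N_0)+CN^{-\eta}+C\,\Prob\bigl(r(\rho^N_0)\ge\delta\bigr).
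\]
\end{theorem}

When the last probability is at most $R_0N^{-\eta}$, this gives Theorem~2 of \cite{SSMC26}. The simplification offered here concerns Theorem~\ref{thm-main}, whose whole proof is in Section~\ref{sec-proof}. Theorem~\ref{thm-particle} is derived from it in Section~\ref{sec-particle}, essentially as in \cite{SSMC26}.

\section{Related work}\label{sec-related}

\paragraph{The transport proof.}
The proof in \cite{SSMC26} is the only earlier one we know of the full statement. It establishes a gap for the Wasserstein Hessian of $F$ at $\rho^*$, extends the gap along nearby geodesics, and converts it into contraction through evolution variational inequalities. Controlling the geodesics requires $W^{2,p}$ estimates for optimal maps, which come from the inverse function theorem for a Monge--Amp\`ere equation. Entering the region where these estimates apply requires an $L^2$ smoothing bound, a bootstrap with maximal $L^p$ regularity for \eqref{eq-main} and its time derivative, and a compactness argument. None of these steps appears below. We keep the plan of waiting one unit of time before contracting, and the finite-time bound of Lemma~\ref{lem-stability}, which we prove by the classical synchronous coupling \cite{Szn91}.

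\paragraph{Negative Sobolev energies.}
Wang and Chizat \cite{WC26} independently proved local stability for data that are small in $\chi^2$ divergence, a class that excludes singular measures. They found that the interaction cancels in a weighted $H^{-1}$ norm; for gradient flows they trace the method to Tamura \cite{Tam84}. Inequality \eqref{eq-energy} below is theirs, and we reprove it. They combine it with a second differential inequality, for $\chi^2$, in a mixed Lyapunov functional. We need neither the second inequality nor the functional. An and Wang \cite{AW26} use the same two inequalities to obtain algebraic rates without a spectral gap.

\paragraph{Linearization principles.}
For general McKean--Vlasov equations, Cormier \cite{Cor22} deduces local $W_1$ stability from a criterion on the linearized dynamics, and Chan-ashing and Cormier \cite{CC26} deduce confinement of the particles. Fan and Zhang \cite{FZ26} prove a principle of this kind in $W_p$ on $\R^d$. They pass from $W_p$ to a negative Sobolev norm and back, as we do. Their proof uses Girsanov's theorem, ultracontractivity, and the construction of the linearized semigroup. Their main theorem assumes decay of that semigroup and a $C^2$ drift, and does not address H\"older norms of the density. The drift in \eqref{eq-main} is only $C^1$.

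\paragraph{The present argument.}
Our contribution is Lemma~\ref{lem-smoothing}, together with the observation that it supplies everything \eqref{eq-energy} lacks. It admits singular data, justifies the energy computation, keeps the dependence on $r(\rho_0)$ linear, and yields \eqref{eq-Cdecay}. The tools in its proof are old: time-weighted norms, and cutting Duhamel's integral at a fixed fraction of $t$, are familiar from the Navier--Stokes equations \cite{Kat84,GS03}.

\section{Mean-field stability: proof of Theorem~\ref{thm-main}}

\subsection{Reformulation and outline}\label{sec-outline}

\noindent\textbf{(1) One equation for both players.}
Regard a pair of signed measures $\zeta=(\zeta^{\cX},\zeta^{\cY})$ as one measure on the disjoint union $M=\cX\sqcup\cY$. Define a function $K\zeta$ on $M$ by
\[
K\zeta(x)=\int f(x,y)\,d\zeta^{\cY}(y)\quad(x\in\cX),\qquad
K\zeta(y)=-\int f(x,y)\,d\zeta^{\cX}(x)\quad(y\in\cY).
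\]
By Fubini's theorem and $f\in C^2$,
\begin{equation}\label{eq-K}
\int_MK\zeta\,d\zeta=0,\qquad \|\nabla K\zeta\|_{C^1}\le C\|\zeta\|_{\TV},
\end{equation}
where $\|\zeta\|_{\TV}=|\zeta|(M)$. Equations \eqref{eq-main} and \eqref{eq-gibbs} become
\begin{equation}\label{eq-one}
\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla K\rho_t),\qquad
\nabla\rho^*+\rho^*\nabla K\rho^*=0.
\end{equation}
We study $\sigma_t=\rho_t-\rho^*$, which has mass zero on each component of $M$.

\medskip
\noindent\textbf{(2) Decay.}
The identity in \eqref{eq-K} expresses that the game is zero-sum. It removes the leading interaction term from the time derivative of the $H^{-1}(\rho^*)$ norm of $\sigma_t$, and leaves only a cubic error.

\medskip
\noindent\textbf{(3) Smoothing.}
That norm may be infinite at $t=0$. The heat semigroup passes from $W_2$ to $C^{1,\alpha}$ at the cost of a factor $t^{-m}$, which is not integrable at $0$. We therefore start Duhamel's formula at $t/2$. On $[t/2,t]$ the weight $s^{-m}$ varies by a bounded factor, so all the regularity can be gained in one step.

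\subsection{From smoothing to local exponential stability}\label{sec-proof}

Fix $L>0$ bounding the operator norm of $\nabla^2f$. In this section $C$ depends only on $n$, $f$ and $\alpha$. We use the representation of $\mu_t,\nu_t$ as the laws, modulo $\mathbb Z^n$, of the $\R^n$-valued processes
\begin{equation}\label{eq-sde}
dX_t=-\nabla_xK\rho_t(X_t)\,dt+\sqrt2\,dB_t,\qquad
dY_t=-\nabla_yK\rho_t(Y_t)\,dt+\sqrt2\,d\tilde B_t;
\end{equation}
see Appendix~\ref{app-wp}.

\begin{lemma}[Finite-time stability]\label{lem-stability}
Every solution satisfies $r(\rho_t)\le e^{2Lt}r(\rho_0)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $(X^*,Y^*)$ solve \eqref{eq-sde} for the stationary solution $\rho^*$, with the same Brownian motions. Put $a(t)=\|X_t-X^*_t\|_{L^2(\Prob)}+\|Y_t-Y^*_t\|_{L^2(\Prob)}$. Couple the initial points optimally and lift them to $\R^n$ so that $a(0)=r(\rho_0)$. The drifts of $X$ and $X^*$ differ by at most $L|X_s-X^*_s|+L\,\E|Y_s-Y^*_s|$, and symmetrically for $Y$. Hence $a(t)\le a(0)+2L\int_0^ta(s)\,ds$. Since $r(\rho_t)\le a(t)$, Gr\"onwall's lemma gives the claim.
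\end{proof}

Next we define the energy. Write $\|\cdot\|$ for the norm of $L^2(M,\rho^*)$. By the Poincar\'e inequality, $H^1(M)$ modulo locally constant functions is a Hilbert space $\mathcal H$ with norm $\|\nabla\psi\|$. Whenever $u_t:=\sigma_t/\rho^*$ lies in $L^2$, the same inequality gives $\int\psi\,d\sigma_t\le\lambda_*^{-1/2}\|u_t\|\,\|\nabla\psi\|$. The Riesz theorem then provides $\phi_t\in\mathcal H$ with
\begin{equation}\label{eq-riesz}
\int\nabla\phi_t\cdot\nabla\psi\,d\rho^*=\int\psi\,d\sigma_t\qquad\text{for all }\psi\in H^1(M),
\end{equation}
and the $H^{-1}(\rho^*)$ norm $h(t):=\|\nabla\phi_t\|$ of $\sigma_t$ satisfies
\begin{equation}\label{eq-compare}
\sqrt{\lambda_*}\,h(t)\le\|u_t\|,\qquad r(\rho_t)\le2\sqrt2\,h(t).
\end{equation}
The second bound is Peyre's inequality \cite{Pey18}, applied on each component: for probability measures $\gamma,\gamma'$ on a connected Riemannian manifold,\footnote{In our case the proof takes one line. The path $\rho^*+s\sigma_t$, $0\le s\le1$, has momentum $\rho^*\nabla\phi_t$ and density at least $(1-s)\rho^*$. On $\cX$ its Benamou--Brenier length is therefore at most $\int_0^1(1-s)^{-1/2}ds\,\|\nabla\phi_t\|_{L^2(\mu^*)}$, and likewise on $\cY$.}
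\[
W_2(\gamma',\gamma)\le2\sup\Bigl\{\int\psi\,d(\gamma'-\gamma):\int|\nabla\psi|^2d\gamma\le1\Bigr\}.
\]

\begin{proposition}[Local contraction, after \cite{WC26}]\label{prop-contraction}
If a solution satisfies $\sup_{t\ge1}\|\sigma_t\|_{C^1}<\infty$ and $h(1)\le\sqrt{\lambda_*}/(2L)$, then
\[
h(t)\le2e^{-\lambda_*(t-1)}h(1),\qquad t\ge1.
\]
\end{proposition}

\begin{proof}
By \eqref{eq-one}, for smooth $\psi$ and $t\ge1$,
\[
\frac{d}{dt}\int\psi\,d\sigma_t=-\int\nabla\psi\cdot\bigl[\nabla(u_t+K\sigma_t)+u_t\nabla K\sigma_t\bigr]\,d\rho^*.
\]
The bracket is uniformly bounded. So $t\mapsto\phi_t$ is Lipschitz in $\mathcal H$, hence differentiable almost everywhere, and $hh'=\langle\phi_t',\phi_t\rangle_{\mathcal H}$ equals the right-hand side at $\psi=\phi_t$.

We use \eqref{eq-riesz} twice. Taking $\psi=u_t+K\sigma_t$ and recalling \eqref{eq-K}, we get
\[
\int\nabla\phi_t\cdot\nabla(u_t+K\sigma_t)\,d\rho^*=\int(u_t+K\sigma_t)\,d\sigma_t=\|u_t\|^2.
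\]
For $x\in\cX$ and a unit vector $v$, take $\psi=v\cdot\nabla_xf(x,\cdot)$ on $\cY$ and $\psi=0$ on $\cX$. Then $\|\nabla\psi\|\le L$, so $v\cdot\nabla K\sigma_t(x)=\int\psi\,d\sigma_t\le Lh$. The same holds at points of $\cY$, so $\|\nabla K\sigma_t\|_\infty\le Lh$. By Cauchy--Schwarz,
\begin{equation}\label{eq-energy}
hh'\le-\|u_t\|^2+Lh^2\|u_t\|\qquad\text{for a.e. }t\ge1.
\end{equation}

Put $z=Lh/\sqrt{\lambda_*}$. By \eqref{eq-compare}, $Lh^2\le z\|u_t\|$. Thus, wherever $z\le1$, we have $hh'\le-(1-z)\|u_t\|^2\le-\lambda_*(1-z)h^2$. Since $z'=0$ almost everywhere on $\{z=0\}$, this gives
\[
z'\le-\lambda_*z(1-z)\qquad\text{a.e. on }\{z\le1\}.
\]
As $z(1)\le1/2$, the function $z$ is nonincreasing. The ratio $y=z/(1-z)$ satisfies $y'\le-\lambda_*y$, and hence $z(t)\le y(t)\le2z(1)e^{-\lambda_*(t-1)}$.
\end{proof}

The next lemma provides both hypotheses of the proposition. It requires no smallness.

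\begin{lemma}[Smoothing in one step]\label{lem-smoothing}
For every $\alpha\in(0,1)$ there is $C<\infty$ such that every solution satisfies
\[
\|\sigma_t\|_{C^{1,\alpha}}\le C\,r(\rho_{t-1}),\qquad t\ge1.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Heat kernel bounds.}
Let $P_t=e^{t\Delta}$ act on each component of $M$. Its kernel $p_t$ is the periodized Gaussian, so $\|\nabla^jp_t\|_{L^1}\le Ct^{-j/2}$ and $\|\nabla^jp_t\|_\infty\le Ct^{-(n+j)/2}$ for $0\le j\le3$ and $0<t\le1$. Set $m=(n+3)/2$. For such $t$, any vector field $w$, and any pair $\rho$ of probability measures, it follows that
\begin{align}
\|P_t\nabla\cdot w\|_{\TV}&\le Ct^{-1/2}\|w\|_{\TV},\label{eq-heat1}\\
\|P_t\nabla\cdot w\|_{C^{1,\alpha}}&\le Ct^{-(1+\alpha)/2}\|w\|_{C^1},\label{eq-heat2}\\
\|P_t(\rho-\rho^*)\|_{C^{1,\alpha}}&\le Ct^{-m}r(\rho).\label{eq-heat3}
\end{align}
For \eqref{eq-heat1}, where $w$ may be a measure, put the derivative on the kernel. For \eqref{eq-heat2}, interpolate between the bounds $\|P_t\nabla\cdot w\|_{C^j}\le Ct^{-j/2}\|\nabla\cdot w\|_\infty$, $j=1,2$. For \eqref{eq-heat3}, note that $p_t$, $\nabla p_t$ and $\nabla^2p_t$ are $Ct^{-m}$-Lipschitz and that $W_1\le W_2$.

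\smallskip
\emph{Step 2. A linear equation for $\sigma$.}
Fix the solution $(\rho_t)$ and define the linear maps
\[
J_t\zeta=\zeta\,\nabla K\rho_t+\rho^*\,\nabla K\zeta.
\]
By \eqref{eq-K}, $\|\rho_t\|_{\TV}=2$ and $\rho^*\in C^2$, they satisfy
\begin{equation}\label{eq-J}
\|J_t\zeta\|_{\TV}\le C\|\zeta\|_{\TV},\qquad\|J_t\zeta\|_{C^1}\le C\|\zeta\|_{C^1}.
\end{equation}
By \eqref{eq-one}, $\partial_t\sigma_t=\Delta\sigma_t+\nabla\cdot(J_t\sigma_t)$. Testing this equation against $P_{t-s}\psi$ over $s\in[t/2,t]$, with $\psi$ smooth, gives
\begin{equation}\label{eq-duhamel}
\sigma=g+S\sigma,\qquad g_t=P_{t/2}\,\sigma_{t/2},\qquad(S\zeta)_t=\int_{t/2}^tP_{t-s}\nabla\cdot(J_s\zeta_s)\,ds.
\end{equation}

\smallskip
\emph{Step 3. The Neumann series.}
Let $\tau\le1$. For Borel curves $(\zeta_t)_{0<t\le\tau}$ of signed measures, set
\[
|\zeta|_0=\sup_{0<t\le\tau}\|\zeta_t\|_{\TV},\qquad|\zeta|_1=\sup_{0<t\le\tau}t^m\|\zeta_t\|_{C^{1,\alpha}}.
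\]
In the integral defining $S$ we have $t^m\le2^ms^m$. So \eqref{eq-heat1}, \eqref{eq-heat2} and \eqref{eq-J} yield
\[
|S\zeta|_0\le C\tau^{1/2}|\zeta|_0,\qquad|S\zeta|_1\le C\,2^m\tau^{(1-\alpha)/2}|\zeta|_1.
\]
Fix $\tau=\tau(n,f,\alpha)$ so that both factors are at most $1/2$. Iterating \eqref{eq-duhamel} gives $\sigma=\sum_{j<k}S^jg+S^k\sigma$, and $|S^k\sigma|_0\le4\cdot2^{-k}$. Thus $\sigma=\sum_{j\ge0}S^jg$ in the first norm. By \eqref{eq-heat3} and Lemma~\ref{lem-stability}, $|g|_1\le Cr(\rho_0)$, so the series also converges in the second norm. Therefore $\sigma_\tau\in C^{1,\alpha}$ and
\[
\tau^m\|\sigma_\tau\|_{C^{1,\alpha}}\le2|g|_1\le Cr(\rho_0).
\]
For $t\ge1$, apply this to the solution started at time $t-\tau$, and use $r(\rho_{t-\tau})\le e^{2L}r(\rho_{t-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Apply Lemma~\ref{lem-smoothing} with $\alpha=1/2$. Since $r\le\sqrt n$, it gives $\sup_{t\ge1}\|\sigma_t\|_{C^1}<\infty$. Since $\rho^*$ is bounded below, it also gives, by \eqref{eq-compare},
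\[
h(1)\le\lambda_*^{-1/2}\|u_1\|\le A\,r(\rho_0)\qquad\text{for some }A=A(n,f)>0.
\]
Let $\delta=\sqrt{\lambda_*}/(2LA)$. If $r(\rho_0)<\delta$, then Proposition~\ref{prop-contraction} and \eqref{eq-compare} show that
\[
r(\rho_t)\le2\sqrt2\,h(t)\le4\sqrt2\,A\,e^{-\lambda_*(t-1)}r(\rho_0),\qquad t\ge1.
\]
Lemma~\ref{lem-stability} covers $0\le t\le1$, so \eqref{eq-W2decay} holds. Inserting \eqref{eq-W2decay} into Lemma~\ref{lem-smoothing}, now with arbitrary $\alpha$, gives \eqref{eq-Cdecay}.
\end{proof}

\section{Particle stability: proof of Theorem~\ref{thm-particle}}\label{sec-particle}

Following \cite[Section~4]{SSMC26}, we cut time into blocks and restart the mean-field flow from the empirical measures on each block. The one change is that the independent comparison particles start at the actual particle positions, which avoids resampling and matching. In this section, constants are independent of $N$ and of the initial positions.

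\begin{lemma}[Error over one block]\label{lem-block}
Fix $T,\varepsilon>0$. Start \eqref{eq-particle} from deterministic positions, let $\rho_t$ solve \eqref{eq-main} with $\rho_0=\rho^N_0$, and put $\xi_t=W_2(\mu^N_t,\mu_t)+W_2(\nu^N_t,\nu_t)$. There are $b>0$ and $C<\infty$ such that
\[
\E\,\xi_t\le CN^{-\eta},\qquad\Prob(\xi_t\ge\varepsilon)\le Ce^{-bN}\qquad(0\le t\le T).
\]
\end{lemma}

\begin{proof}
Let $(\bar X^i,\bar Y^i)$ solve \eqref{eq-sde} for this fixed curve $(\rho_t)$, with the initial positions and Brownian motions of $(X^i,Y^i)$. These $2N$ paths are independent. Their empirical measures $\bar\mu_t,\bar\nu_t$ have means $\mu_t,\nu_t$, because the law of a diffusion with a given drift is linear in its initial law. Set
\[
w_t=W_2^2(\bar\mu_t,\mu_t)+W_2^2(\bar\nu_t,\nu_t),\qquad
a_t=\Bigl(\frac1N\sum_i|X^i_t-\bar X^i_t|^2\Bigr)^{1/2}+\Bigl(\frac1N\sum_i|Y^i_t-\bar Y^i_t|^2\Bigr)^{1/2}.
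\]
The triangle inequality gives $\xi_t\le a_t+\sqrt{2w_t}$, and comparing drifts gives $a_t\le L\int_0^t(a_s+\xi_s)\,ds$. By Gr\"onwall's lemma,
\[
\xi_t^2\le C'G,\qquad G:=w_t+\int_0^tw_s\,ds,\qquad C'=C'(L,T).
\]

Let $\mathcal Q_\ell$ be the partition of $\Tn$ into $2^{n\ell}$ dyadic cubes. By \cite[Lemma~5]{FG15}, any two probability measures satisfy
\[
W_2^2(\gamma,\gamma')\le C_n\sum_{\ell\ge1}4^{-\ell}\sum_{Q\in\mathcal Q_\ell}|\gamma(Q)-\gamma'(Q)|.
\]
Independence gives $\Var\bar\mu_s(Q)\le\mu_s(Q)/N$, and likewise for $\bar\nu_s$. By Cauchy--Schwarz,
\[
\E\,w_s\le C\sum_{\ell\ge1}4^{-\ell}\min\bigl\{1,(2^{n\ell}/N)^{1/2}\bigr\}\le CN^{-2\eta}.
\]
Thus $\E\,G\le CN^{-2\eta}$, which proves the first bound.

McDiarmid's inequality \cite{McD89} states that if a function $G$ of $k$ independent variables changes by at most $c$ when any one of them is replaced, then $\Prob(G\ge\E\,G+s)\le e^{-2s^2/(kc^2)}$. Replacing one path moves mass $1/N$, and so changes each $w_s$ by at most $n/(4N)$. We may therefore take $k=2N$ and $c=(1+T)n/(4N)$. The choice $s=\varepsilon^2/(2C')$ proves the second bound as soon as $N$ is large enough that $\E\,G\le s$. The remaining values of $N$ are absorbed in $C$.
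\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-particle}]
Choose $T\ge1$ with $q:=C_0e^{-\lambda_*T}\le\min\{1/2,e^{-\lambda T}\}$, and let $\varepsilon=\delta/2$. Write $r_t=r(\rho^N_t)$, and let $\Omega_j$ be the event that $r_{iT}<\delta$ for $i=0,\dots,j$. Apply Theorem~\ref{thm-main} to the mean-field solution started from $\rho^N_{jT}$. On $\Omega_j$ this gives
\[
r_{jT+s}\le C_0e^{-\lambda_*s}r_{jT}+\xi^{(j)}_s\qquad(0\le s\le T),
\]
where $\xi^{(j)}_s$ is the distance from the particles to that solution. By the Markov property, $\xi^{(j)}_s$ obeys the bounds of Lemma~\ref{lem-block} conditionally on the past up to time $jT$. Taking $s=T$, we obtain
\[
\Prob(\Omega_j\setminus\Omega_{j+1})\le Ce^{-bN},\qquad
\E\bigl[r_{(j+1)T}\mathbf 1_{\Omega_{j+1}}\bigr]\le q\,\E\bigl[r_{jT}\mathbf 1_{\Omega_j}\bigr]+CN^{-\eta}.
\]
Now let $t=jT+s$ with $0\le s<T$. Iterate these two bounds, and use $r_t\le\sqrt n$ outside $\Omega_j$:
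\[
\E\,r_t\le C_0e^{-\lambda jT}\,\E\,r_0+CN^{-\eta}+\sqrt n\,\bigl(\Prob(r_0\ge\delta)+Cje^{-bN}\bigr).
\]
With $\theta=b/2$ and $j\le t\le e^{\theta N}$, we have $je^{-bN}\le e^{-bN/2}\le CN^{-\eta}$, and the theorem follows.
\end{proof}

\section{Conclusion}

Local stability of MFL-DA follows from a synchronous coupling, one energy inequality, and one Neumann series. The zero-sum structure is used only through the identity $\int K\sigma\,d\sigma=0$. The argument does not recover the local displacement convex--concavity of $F$ proved in \cite{SSMC26}, which is of independent interest but is not needed for either stability theorem.

\paragraph{Other state spaces.}
Compactness enters through the Poincar\'e inequality, the bounds on $\nabla f$ and $\nabla^2f$, and the positive lower bound on $\rho^*$ used to estimate $h(1)$. On $\R^n$, this route would need a weighted version of Lemma~\ref{lem-smoothing}, which we do not pursue.

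\appendix
\section{Well-posedness of MFL-DA}\label{app-wp}

We recall why solutions exist, are unique, and have the form \eqref{eq-sde}. By \cite[Theorem~I.1.1]{Szn91}, if $\beta:\R^d\times\R^d\to\R^d$ is bounded and Lipschitz, then for every initial law the equation
\[
dZ_t=\int\beta(Z_t,z')\,\mathrm{Law}(Z_t)(dz')\,dt+\sqrt2\,dB_t
\]
has a solution, unique pathwise and in law. Take $d=2n$, $Z=(X,Y)$ and
\[
\beta\bigl((x,y),(x',y')\bigr)=\bigl(-\nabla_xf(x,y'),\nabla_yf(x',y)\bigr).
\]
This gives \eqref{eq-sde}, and by It\^o's formula the laws of $X_t$ and $Y_t$ modulo $\mathbb Z^n$ solve \eqref{eq-main}.

If $\rho$ and $\rho'$ are two solutions with the same initial pair, then $\zeta=\rho-\rho'$ satisfies
\[
\zeta_t=\int_0^tP_{t-s}\nabla\cdot\bigl(\zeta_s\nabla K\rho_s+\rho'_s\nabla K\zeta_s\bigr)\,ds.
\]
By \eqref{eq-K} and the heat kernel bound \eqref{eq-heat1}, $\sup_{t\le\tau}\|\zeta_t\|_{\TV}\le C\sqrt\tau\,\sup_{t\le\tau}\|\zeta_t\|_{\TV}$ for $\tau\le1$. Hence $\zeta$ vanishes on an interval whose length depends only on $n$ and $f$. Repeating the argument, it vanishes for all times.

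\end{document}
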